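\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{assm}[thm]{Assumption}
\newtheorem{alg}[thm]{Algorithm}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\btX}{\tilde{\mathbf{X}}}
\newcommand{\btY}{\tilde{\mathbf{Y}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cuse}{\mathcal{C}_{\mathrm{use}}}

\begin{document}
\title{{\LARGE Joint Source-Channel-Network Coding by Compressive Sensing:\\ A Short Proof of the Distortion Guarantee}}
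\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Feizi and M\'edard on the number of network uses with which their compressive sensing scheme reaches a prescribed distortion. In this scheme, a receiver runs a spatial LASSO decoder and then a temporal one. Our proof consists of one deterministic inequality, used at both decoders, and one union bound over the channel noise. The original argument treats the error of the first decoder as fresh Gaussian noise. We show that this step can fail, and that it is not needed: the factor it was meant to supply is already present in the definition of distortion.
\end{abstract}

\section{Introduction}

Sensor data are often redundant both in time and across sensors, and a wireless network can use this redundancy as protection against noise. Building on \cite{fme}, Feizi and M\'edard \cite{fm} designed a linear scheme that does so. Each source reduces its $n$ samples to $m_1$ projections, and the network mixes the projections of different sources. A receiver undoes the two operations with two LASSO decoders. Their main result \cite[Theorem 6]{fm} gives a number of network uses that suffices for a distortion $D$ per sample.

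The only earlier argument we know for this result is the one in \cite{fm}. It combines a lemma on cascaded matrices with two applications of an imported error bound for the LASSO under Gaussian noise. The difficulty is at the second decoder, whose noise is the error of the first. That error is biased and is not Gaussian. The Gaussian bound is nevertheless applied to it, in order to gain a factor $1/m_1$ from averaging. This gain need not occur (Example \ref{ex:bias}).

Our main observation is that the theorem needs no averaging at the second decoder. Distortion is squared error divided by $n$, and $m_1\le n$. The argument in \cite{fm} discards this factor $1/n$. If it is kept, the error of the first decoder may be treated as an arbitrary bounded vector, and nothing has to be known about its distribution. Probability then enters only once, and the whole proof, including the LASSO estimate, takes a few lines.

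The tools are standard. Lemma \ref{lem:lasso} is the usual basic-inequality argument for the LASSO (\cite{brt}, \cite[Ch.~11]{htw}), with a general cone constant as in \cite{bc}. Passing a worst-case error bound from one sparse decoder to the next appears in the serial recovery method of Friedland, Li, Schonfeld and Bernal \cite[Theorem 3]{flsb}, for constrained $l_1$ decoders under restricted isometry and bounded noise. Our contribution is to show that this crude treatment already gives the full guarantee of \cite{fm}.

Section \ref{sec:background} fixes the compressive sensing terminology. Section \ref{sec:main} states the lemma, the scheme and the theorem. Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:conc} concludes.

\section{Compressive Sensing Background}\label{sec:background}

A vector is $k$-sparse if it vanishes outside an index set $\cS$ with $|\cS|\le k$. We write $h_{\cS}$ for the restriction of $h$ to $\cS$, and $e_j$ for the $j$-th unit vector. Logarithms are natural.

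Given a matrix $\bM\in\R^{r\times p}$, an observation $\bZ\in\R^r$ and a penalty $\xi>0$, the LASSO \cite{lasso} returns any solution of
\begin{equation}\label{eq:lasso}
\min_{v\in\R^p}\quad \frac{1}{2r}\|\bZ-\bM v\|_2^2+\xi\|v\|_1 .
\end{equation}
Its accuracy is governed by the following condition (\cite{brt}, \cite{rwy}), which we state in the form used in \cite{fm}. Let
\[
\cC(\cS;\alpha)=\{h\in\R^p:\ \|h_{\cS^c}\|_1\le\alpha\|h_{\cS}\|_1\}.
\]

\begin{defn}
Let $\gamma>0$. A matrix $\bM\in\R^{r\times p}$ has the restricted eigenvalue (RE) property over $\cS$ with parameters $(\gamma,\alpha)$ when
\[
\tfrac1r\|\bM h\|_2^2\ge\gamma\|h\|_2^2\quad\text{for every }h\in\cC(\cS;\alpha).
\]
\end{defn}

The Gaussian error bound imported in \cite{fm} goes back to \cite{brt}, where $\alpha=3$ and the columns of $\bM$ have norm $\sqrt r$. We do not use that bound. We allow any column norms and any $\alpha>1$, and we put
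\[
K=\frac{4\alpha}{\alpha-1}.
\]
The remaining values of $\alpha$ are settled in the remarks after Theorem \ref{thm:main}.

\section{Main Results}\label{sec:main}

We begin with the one estimate that we need about the LASSO. We then recall the model and the scheme of \cite{fm}, and state the theorem.

\subsection{Background Results}

The next lemma involves no randomness. In particular, its noise vector may depend on the matrix and on the signal.

\begin{lem}\label{lem:lasso}
Let $\bZ=\bM\theta+\bW\in\R^r$, where $\theta$ vanishes outside $\cS$, $|\cS|\le k$, and $\bM$ has the RE property over $\cS$ with parameters $(\kappa,\alpha)$. Let $\eps>0$ satisfy $\frac1r\|\bM^T\bW\|_\infty\le\eps$. Then every solution $\tilde\theta$ of \eqref{eq:lasso} with $\xi=\frac{\alpha+1}{\alpha-1}\eps$ obeys
\[
\|\tilde\theta-\theta\|_2\le K\sqrt{k}\,\eps/\kappa .
\]
\end{lem}

We call this decoder the \emph{LASSO at level $\eps$}.

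\subsection{The Problem Setup and Notations}

There are $N\ge3$ sources and $l$ receivers. Source $i$ holds a vector $\bX_i\in\R^n$, $n\ge3$, and a projection matrix $\bA_i\in\R^{m_1\times n}$ with $m_1\le n$. Let $y_i^t$ be entry $t$ of $\bY_i=\bA_i\bX_i$. The vector $\bY^t=(y_1^t,\dots,y_N^t)^T$ collects the projections of all sources at time $t$.

\begin{assm}\label{assm:sources}
There are matrices $\Phi\in\R^{n\times n}$ and $\Psi\in\R^{N\times N}$, known to the receivers, and integers $k_1,k_2\ge1$ such that:

1) $\bX_i=\Phi\eta_i$ with $\eta_i$ $k_1$-sparse, for $1\le i\le N$;

2) $\bY^t=\Psi\mu^t$ with $\mu^t$ $k_2$-sparse, for $1\le t\le m_1$.
\end{assm}

One use of the network gives each receiver $m$ linear combinations of the transmitted values. These are corrupted by independent $\cN(0,\sigma^2)$ noise, $\sigma>0$. The noise is independent of the sources and of the coding matrices. We condition on the sources and the matrices and regard them as fixed. The estimates $\btX_i$ of every receiver are required to satisfy
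\begin{equation}\label{eq:dist}
\tfrac1n\|\bX_i-\btX_i\|_2^2\le D,\qquad 1\le i\le N .
\end{equation}

\subsection{Joint Source-Channel-Network Coding Scheme}

The scheme is that of \cite{fm}. The penalties of its decoders are left open there, and we fix them in \eqref{eq:levels}.

\begin{alg}[\cite{fm}]\label{alg:scheme}
The scheme has four steps.
\begin{itemize}
\item {\bf Step 1 (Temporal Pre-Coding):} Source $i$ computes $\bY_i=\bA_i\bX_i$.
\item {\bf Step 2 (Spatial Pre-Coding):} At time $t$, source $i$ sends $y_i^t$ with probability $b_i$. A diagonal $0$--$1$ matrix $\bB^t$ records which sources are active.
\item {\bf Step 3 (Network Coding):} In $m_2/m$ network uses, a receiver with network coding matrix $\bG^t\in\R^{m_2\times N}$ collects
\[
\bZ^t=\bH^t\mu^t+\bW^t,\qquad \bH^t=\bG^t\bB^t\Psi .
\]
\item {\bf Step 4 (Decoding):} For each $t$, the receiver applies the LASSO at level $\eps_2$ to $(\bH^t,\bZ^t)$ and obtains $\tilde\mu^t$. It forms the vectors $\btY_i\in\R^{m_1}$ with entries $\tilde y_i^t=(\Psi\tilde\mu^t)_i$. For each $i$, it applies the LASSO at level $\eps_1$ to $(\bA_i\Phi,\btY_i)$, obtains $\tilde\eta_i$, and outputs $\btX_i=\Phi\tilde\eta_i$.
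\end{itemize}
\end{alg}

In total, the network is used $\Cuse=m_1m_2/m$ times. The hypothesis on the matrices is the one from which the proof in \cite{fm} starts.

\begin{assm}\label{assm:re}
Put $\kappa_j=\gamma_j\lambda_j^2>0$ for $j=1,2$. Each $\bA_i\Phi$ has the RE property over the support of $\eta_i$ with parameters $(\kappa_1,\alpha)$. At every receiver, each $\bH^t$ has the RE property over the support of $\mu^t$ with parameters $(\kappa_2,\alpha)$.
\end{assm}

Here $\gamma_j$ stands for the RE constant of one factor $\bM$, and $\lambda_j$ for the least singular value of the other, square, factor $\bP$. The conditions placed on the factors in \cite{fm} give Assumption \ref{assm:re} at once, since for $h\in\cC(\cS;\alpha)$,
\begin{align*}
\|\bP\bM h\|_2^2&\ge\lambda_j^2\|\bM h\|_2^2\ge r\kappa_j\|h\|_2^2,\\
\|\bM\bP h\|_2^2&\ge r\gamma_j\|\bP h\|_2^2\ge r\kappa_j\|h\|_2^2 .
\end{align*}
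In the second line $\bP$ maps the cone into itself, as assumed in \cite{fm}. The first line covers $\bH^t$ when $m_2$ sources are active: $\bM$ consists of their rows of $\Psi$, and $\bP$ of their columns of $\bG^t$. The second covers $\bA_i\Phi$, and $\bH^t=\bG^t\Psi$ when all sources are active.

Let $\lambda_3$ and $\lambda_4$ be the largest singular values of $\Psi$ and $\Phi$. Let $L_1\sqrt{m_1}$ and $L_2\sqrt{m_2}$ bound the Euclidean norms of the columns of all $\bA_i\Phi$ and of all $\bH^t$, respectively. Define
\begin{equation}\label{eq:const}
c=\delta\,\frac{(\lambda_3\lambda_4)^2}{(\gamma_1\gamma_2)^2(\lambda_1\lambda_2)^4},\qquad
\delta=6K^4(L_1L_2)^2 .
\end{equation}
This is the constant of \cite{fm}, with its unspecified factor $\delta$ made explicit. Under the conventions of \cite{brt}, $\alpha=3$ and $L_1=L_2=1$, so $\delta$ is an absolute constant. The decoding levels are given by
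\begin{equation}\label{eq:levels}
\begin{gathered}
\eps_2=L_2\,\sigma\sqrt{6\log(n)\log(N)/m_2},\\
\rho=\lambda_3K\sqrt{k_2}\,\eps_2/\kappa_2,\qquad \eps_1=L_1\rho .
\end{gathered}
\end{equation}

\begin{thm}\label{thm:main}
Let Assumptions \ref{assm:sources} and \ref{assm:re} hold, and let
\begin{equation}\label{eq:uses}
\Cuse\ge c\,\frac{k_1k_2\log(n)\log(N)}{m}\,\frac{\sigma^2}{D}.
\end{equation}
Then, with probability at least $1-2l\,n^{-\log N}$, Algorithm \ref{alg:scheme} meets the requirement \eqref{eq:dist} for all sources and all receivers simultaneously. In fact, every distortion is then at most $(m_1/n)D$.
\end{thm}

The rest of this section compares the theorem with \cite{fm} and is not used in the proof. We first show that the familiar shrinkage bias of the LASSO prevents averaging at the second decoder.

\begin{ex}\label{ex:bias}
Let $\Phi$, $\Psi$ and all $\bB^t$ be identity matrices. Let $\bX_1=ae_1$, and let the other sources be zero. Take $\bA_i=\bA$ and $\bG^t=\bG$, where in each of $\bA$ and $\bG$ the first column is all ones, and the other columns are orthogonal to it and no longer than it. Both matrices satisfy
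\[
\tfrac1r\|\bM h\|_2^2\ge h_1^2\ge\|h\|_2^2/(1+\alpha^2)\quad\text{on }\cC(\{1\};\alpha).
\]
So the assumptions hold with $k_1=k_2=1$, and $c$ depends only on $\alpha$.

By orthogonality, the first coordinate of each LASSO solution is the mean of its observations, soft-thresholded at the penalty. Let $\xi_2$ and $\xi_1$ be the spatial and temporal penalties, and let $\bar w$ be the mean of all noise entries at a receiver. With probability tending to one as $a\to\infty$, the first entry of $\btX_1$ equals $a+\bar w-\xi_2-\xi_1$. Since $\bar w$ is symmetric, $\|\bX_1-\btX_1\|_2^2\ge\xi_2^2$ with probability at least $\frac12-o(1)$.

For the usual penalties, $\xi_2^2\ge\sigma^2\log(N)/m_2$. Steps (6)--(9) of \cite[Sec.~IV-B]{fm} assert that the same squared error is at most $c\sigma^2\log(n)\log(N)/(m_1m_2)$. That assertion therefore fails once $m_1>c\log n$.
\end{ex}

\textit{Remarks:}
\begin{itemize}
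\item Equality in \eqref{eq:uses} gives \cite[Theorem 6]{fm}. If randomly drawn matrices satisfy the hypotheses only with probability $1-q$, then $q$ is added to the failure probability.

\item The factor $\delta$ has to involve a normalization. Replacing $\Phi$ by $s\Phi$ and $\eta_i$ by $\eta_i/s$ changes neither the sources nor the observations, but it divides $c/\delta$ by $s^2$. The factor $L_1^2$ compensates exactly, and $L_2^2$ does the same for $\Psi$.

\item The $\lambda_j$ are called eigenvalues in \cite{fm}, but are used there as singular values, for instance in $\|\Phi v\|_2\le\lambda_4\|v\|_2$. For normal matrices the two agree in absolute value. In general, singular values are required. In Example \ref{ex:bias}, set the second column of $\bA$ to zero, and take $\Phi=I+se_2e_1^T$ and $\eta_1=ae_1$. The eigenvalues of $\Phi$, the matrix $\bA\Phi$ and the observations do not depend on $s$, while $\bX_1$ has an entry $sa$.

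\item No range for $\alpha$ is given in \cite{fm}. At $\alpha=1$, Lemma \ref{lem:lasso} and Theorem \ref{thm:main} hold with $K=13$ when the penalty is computed from the data (Section \ref{sec:endpoint}). For $\alpha<1$, no decoder can work. Indeed, make the second column of $\bA$ in Example \ref{ex:bias} equal to the first. The RE property holds over $\{1\}$ and over $\{2\}$ with $\gamma=(1-\alpha)^2/(1+\alpha^2)$, yet $\bX_1=ae_1$ and $\bX_1=ae_2$ produce the same observations.
\end{itemize}

\section{Proofs}\label{sec:proofs}

The first two parts below form the complete proof of Theorem \ref{thm:main}. The third justifies the remark about $\alpha=1$.

\subsection{Proof of Lemma \ref{lem:lasso}}

Let $h=\tilde\theta-\theta$. Since $\theta$ vanishes outside $\cS$,
\begin{equation}\label{eq:triangle}
\|\theta\|_1-\|\theta+h\|_1\le\|h_{\cS}\|_1-\|h_{\cS^c}\|_1 .
\end{equation}
The objective in \eqref{eq:lasso} is no larger at $\tilde\theta$ than at $\theta$. Expanding the square and using $\frac1r\bW^T\bM h\le\eps\|h\|_1$, we get
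\begin{align*}
\frac1{2r}\|\bM h\|_2^2
&\le\eps\|h\|_1+\xi\big(\|h_{\cS}\|_1-\|h_{\cS^c}\|_1\big)\\
&=\frac{2\eps}{\alpha-1}\big(\alpha\|h_{\cS}\|_1-\|h_{\cS^c}\|_1\big).
\end{align*}
The left side is nonnegative, so $h\in\cC(\cS;\alpha)$. The RE property now gives $\kappa\|h\|_2^2\le K\eps\|h_{\cS}\|_1\le K\eps\sqrt k\,\|h\|_2$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}

Each entry of $\frac1{m_2}(\bH^t)^T\bW^t$ is a centered Gaussian variable with variance at most $L_2^2\sigma^2/m_2$. Its absolute value thus exceeds $\eps_2$ with probability at most $2n^{-3\log N}$. Over all times and receivers there are $lm_1N\le l\,n^{2\log N}$ entries, because $m_1\le n$ and $n,N\ge3$. So with probability at least $1-2l\,n^{-\log N}$, all of them are at most $\eps_2$ in absolute value. Fix such an outcome, and fix a receiver.

Lemma \ref{lem:lasso}, applied to the spatial decoder, shows that for all $i$ and $t$,
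\[
|\tilde y_i^t-y_i^t|\le\lambda_3\|\tilde\mu^t-\mu^t\|_2\le\rho .
\]
Hence $\btY_i=\bA_i\Phi\eta_i+\bU_i$ with $\|\bU_i\|_2\le\rho\sqrt{m_1}$. By the Cauchy--Schwarz inequality, $\frac1{m_1}\|(\bA_i\Phi)^T\bU_i\|_\infty\le L_1\rho=\eps_1$. So Lemma \ref{lem:lasso} applies to the temporal decoder as well, and
\begin{align*}
\|\bX_i-\btX_i\|_2^2&\le\frac{\lambda_4^2K^2k_1\eps_1^2}{\kappa_1^2}\\
&=c\,\frac{k_1k_2\log(n)\log(N)}{m_2}\,\sigma^2\le m_1D .
\end{align*}
The equality substitutes \eqref{eq:const} and \eqref{eq:levels}. The last inequality is \eqref{eq:uses} with $\Cuse=m_1m_2/m$. Dividing by $n\ge m_1$ proves the theorem. \hfill$\square$

\subsection{The Endpoint $\alpha=1$}\label{sec:endpoint}

Only the meaning of ``the LASSO at level $\eps$'' changes. Let $v$ be a Dantzig selector \cite{ct}, that is, a vector of least $l_1$ norm subject to $\frac1r\|\bM^T(\bZ-\bM v)\|_\infty\le\eps$. By the optimality conditions for \eqref{eq:lasso}, a solution with $\xi=\eps$ satisfies this constraint. All solutions of \eqref{eq:lasso} for a given $\xi>0$ have the same $l_1$ norm, which is continuous in $\xi$ and zero for large $\xi$ \cite[Lemma 1 and Sec.~3]{unique}. The receiver can therefore choose $\xi\ge\eps$ so that $\|\tilde\theta\|_1=\|v\|_1$. We show that Lemma \ref{lem:lasso} holds for this choice with $K=13$.

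Put $g=v-\theta$, $h=\tilde\theta-\theta$ and $\beta=\sqrt k\,\eps/\kappa$. The vector $\theta$ satisfies the constraint, so $\|\tilde\theta\|_1=\|v\|_1\le\|\theta\|_1$. By \eqref{eq:triangle}, $g$ and $h$ lie in $\cC(\cS;1)$, on which $\|\cdot\|_1\le2\sqrt k\,\|\cdot\|_2$. Moreover,
\[
\tfrac1r\|\bM g\|_2^2\le2\eps\|g\|_1,\quad
\tfrac1r\|\bM(h-g)\|_2^2\le2\eps\|h-g\|_1 .
\]
The first inequality holds because $v$ and $\theta$ both satisfy the constraint. With the RE property, it gives $\|g\|_2\le4\beta$. The second follows by comparing the objective in \eqref{eq:lasso} at $\tilde\theta$ and at $v$. Together they give $\frac1r\|\bM h\|_2^2\le4\eps\|h\|_1+8\eps\|g\|_1$. Hence $\|h\|_2^2\le8\beta\|h\|_2+64\beta^2$, and so $\|h\|_2\le13\beta$. The proof of Theorem \ref{thm:main} applies unchanged. \hfill$\square$

\section{Conclusions}\label{sec:conc}

We proved the distortion guarantee of Feizi and M\'edard for their own scheme, with the same number of network uses. The proof
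\begin{itemize}
\item (1) relies on one elementary inequality for the LASSO, proved in full;
\item (2) uses probability only for the channel noise, and needs no model for the error passed between the decoders;
\item (3) gives explicit penalties, an explicit constant, and one failure probability for all sources and receivers.
\end{itemize}
Of the two factors in $m_1m_2$, only $m_2$ has to be earned by averaging noise. The factor $m_1$ comes from measuring distortion per sample.

\end{document}
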